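# An All-or-Nothing Resolution Bound for Integer Scoring Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scoring system makes predictions by adding up integer points and comparing the total with a threshold. Its resolution $\Lambda$ is the largest number of points that one feature may contribute. With $P$ binary features, resolution $P^{P/2}$ reproduces every linear classifier, and Håstad showed that nearly this much can be needed for an exact match. We prove that, in the worst case over datasets, nearly as much is needed just to beat a coin toss. For every fixed $\eta\in(0,1/2)$ and all sufficiently large $P$, we construct a balanced, linearly separable dataset on which no scoring system with $\Lambda\le P^{(1/2-\eta)P}$ has accuracy above $1/2+P^{-\eta/5}$. The accuracy that can be guaranteed on separable data at resolution $P^{\alpha P}$ therefore jumps from $1/2+o(1)$ to $1$ at $\alpha=1/2$. The lower bound extends to the whole ROC curve, to real coefficients of bounded dynamic range, and to arbitrary combinations of $o(P^{\eta/5})$ scoring systems.

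## 1 Introduction

*Scoring systems* are linear classifiers with integer coefficients. They are popular in medicine because a prediction can be worked out by hand. The SLIM method of Ustun and Rudin (2016) learns them by minimizing the 0–1 loss, with a sparsity penalty, over a set such as $\{-\Lambda,\ldots,\Lambda\}^P$. Anyone who uses such a method has to ask how much accuracy is lost by this restriction.

Ustun and Rudin answer the question in terms of margins. Their first discretization bound gives a value of $\Lambda$ at which rounding a real classifier causes no new errors. Their second gives a smaller value when one is willing to lose the examples closest to the decision boundary. This suggests a gradual trade-off between resolution and accuracy. The classical theory leaves room for such a trade-off. Its lower bound of $P^{(1/2-o(1))P}$ concerns exact representation, and under the uniform distribution any fixed error rate can be reached with $\Lambda=O(\sqrt P)$.

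In this paper, we show that no gradual trade-off holds for all datasets. There are data that a real linear classifier fits perfectly, and on which 51% accuracy requires asymptotically as many digits per coefficient as 100% accuracy.

Our contributions are the following.

- We construct, for all sufficiently large $P$, separable datasets with $P$ binary features on which every scoring system of resolution at most $P^{(1/2-\eta)P}$ is within $P^{-\eta/5}$ of chance. The constant $1/2$ in the exponent is optimal. This strengthens the theorem of Håstad (1994) from exact representation to weak approximation, with the same leading term.

- We show that on these datasets, moving the threshold, using real coefficients of the same dynamic range, or combining a small number of scoring systems gives almost no improvement.

- We introduce a way to make a chain of linear constraints robust while adding only a vanishing fraction of new features. Keeping this fraction small is what preserves the constant $1/2$.

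Section 2 fixes the setting, Section 3 states the bounds, and Section 4 describes the construction. Section 5 discusses the scope of the results. The longer proofs are in Appendix A.

### 1.1 Related Work

#### Discretization Bounds for Scoring Systems

The bounds of Ustun and Rudin (2016, Theorem 1 and Corollary 1) depend on the margins of a real baseline classifier. Chi and Birbil (2026) adapt them to net benefit. Liu et al. (2022) bound the logistic loss incurred by a rounding procedure, and Jung et al. (2017) explain the success of rounded rules under a Gaussian model for the scores. These results give conditions under which rounding is harmless. They do not determine what the best integer model can guarantee on arbitrary data.

#### Weights of Threshold Functions

Every linear classifier on $\{0,1\}^P$ has an integer representation with coefficients of magnitude at most $2^{-P}(P+1)^{(P+1)/2}$ (Muroga et al., 1961; Muroga, 1971). The closest earlier work to ours is that of Håstad (1994), who proved a lower bound of $P^{P/2}2^{-O(P)}$ when $P$ is a power of two. Alon and Vũ (1997) extended it to every $P$. Both lower bounds assume that the integer classifier makes no errors.

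Much smaller coefficients suffice for approximation under the uniform distribution (Servedio, 2007) and some related distributions (Diakonikolas and Servedio, 2013). For the uniform distribution, De et al. (2014) reach error $\epsilon$ at resolution $\sqrt P\,(1/\epsilon)^{O(\log^2(1/\epsilon))}$.

For unrestricted distributions, the strongest constant-error lower bound that we know of is $2^{\Omega(P)}$, which comes from comparing two binary numbers. In the other direction, Goldmann et al. (1992) showed that every linear classifier is a majority vote of polynomially many classifiers of polynomial resolution. An inverse-polynomial advantage over chance is therefore always available.

#### Techniques

We use Hadamard matrices to force rapid growth of coefficients, as do Håstad (1994) and Alon and Vũ (1997). Testing a system of equations through random sums is a standard idea from probabilistically checkable proofs (Arora et al., 1998). Detecting sparse vectors with few linear measurements is standard in compressed sensing (Candès and Tao, 2005). We turn violated constraints into prediction errors with the Littlewood–Offord inequality of Erdős (1945).

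## 2 Setting

A dataset is a list of $N$ examples $(x_i,y_i)\in\{0,1\}^P\times\{-1,+1\}$. A linear classifier with coefficients $\lambda\in\mathbb R^P$ and intercept $\lambda_0\in\mathbb R$ predicts $+1$ if $\lambda_0+\lambda^Tx>0$ and $-1$ otherwise. The dataset is *separable* if some linear classifier makes no errors on it.

A *scoring system of resolution $\Lambda$* has integer coefficients with $\|\lambda\|_\infty\le\Lambda$ and an unrestricted integer intercept. We study the accuracy that this class can guarantee:

$$
\mathrm{Acc}(P,\Lambda)=\inf_{\text{separable datasets}}\ \ \max_{\text{scoring systems of resolution }\Lambda}\ \text{accuracy}.
$$

The *dynamic range* of $\lambda\in\mathbb R^P$ is the ratio of the largest to the smallest nonzero $|\lambda_j|$. We take it to be $1$ when $\lambda=0$. A scoring system of resolution $\Lambda\ge1$ has dynamic range at most $\Lambda$.

A dataset is *matched* if it consists of pairs $(x^-,-1)$, $(x^+,+1)$ in which $x^-$ and $x^+$ differ in exactly one feature. A classifier *splits* a pair if it gives the two members different predictions.

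**Remark 1.** A classifier gets exactly one member of an unsplit pair right. If it splits at most a fraction $\gamma$ of the pairs, then its accuracy is at most $(1+\gamma)/2$, and its true and false positive rates satisfy $|\mathrm{TPR}-\mathrm{FPR}|\le\gamma$.

**Remark 2.** SLIM counts a score of zero as an error for either label. This can only lower accuracy. Conversely, replacing $(\lambda_0,\lambda)$ by $(2\lambda_0-1,2\lambda)$ removes all zero scores from a scoring system. Our results hold under both conventions.

**Remark 3.** We state our bounds for training accuracy. They also bound testing accuracy when the population is the uniform distribution on the dataset.

Throughout, $L=\log_2P$, and the constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## 3 Bounds on Accuracy

### 3.1 Resolution Bounds

**Theorem 1 (Weak Approximation Resolution Bound).** *There is an absolute constant $P_0$ with the following property. Let $P\ge P_0$, let $\gamma\in(0,1)$ satisfy $\gamma^8P\ge L^{13}$, and define*

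$$
\Lambda_{P,\gamma}=\left(\frac{\gamma^8P}{L^{13}}\right)^{P/2}.
$$

*Then there is a separable matched dataset with $P$ binary features and $N=O(P/\gamma^2)$ examples on which every linear classifier of dynamic range at most $\Lambda_{P,\gamma}$ splits at most a fraction $\gamma$ of the pairs. In particular, every scoring system of resolution $\Lambda_{P,\gamma}$ has accuracy at most $(1+\gamma)/2$.*

*Proof.* See Appendix A.

For fixed $\gamma$, the dataset has only $O(P)$ examples, and exceeding accuracy $(1+\gamma)/2$ requires a coefficient with $\tfrac12P\log_2P-O(P\log\log P)$ bits. Combining this with two classical results gives the following picture.

**Theorem 2 (All-or-Nothing Threshold).** *There is an absolute constant $C$ such that, for every fixed $\eta\in(0,1/2)$ and all sufficiently large $P$:*

1. $\mathrm{Acc}(P,\Lambda)\le \tfrac12+P^{-\eta/5}$ *if* $\Lambda\le P^{(1/2-\eta)P}$;
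2. $\mathrm{Acc}(P,\Lambda)=1$ *if* $\Lambda\ge P^{P/2}$;
3. $\mathrm{Acc}(P,\Lambda)\ge \tfrac12+P^{-C}$ *if* $\Lambda\ge P^{C}$.

*Proof.* See Appendix A.

Part 1 is new. Parts 2 and 3 follow from Muroga et al. (1961) and Goldmann et al. (1992). Part 2 shows that the exponent $1/2$ cannot be raised. Part 3 shows that the advantage in part 1 cannot be made smaller than inverse-polynomial.

### 3.2 Bounds for Thresholds, Ensembles and Margins

The following corollaries concern the dataset of Theorem 1, under the hypotheses of that theorem. The first covers the common requirement to maximize sensitivity under a limit on false positives.

**Corollary 1 (ROC Bound).** *If $\lambda$ has dynamic range at most $\Lambda_{P,\gamma}$, then $|\mathrm{TPR}-\mathrm{FPR}|\le\gamma$ for every intercept.*

*Proof.* Combine Theorem 1 with Remark 1. ∎

**Corollary 2 (Ensemble Bound).** *Suppose that a model's prediction is an arbitrary function of the binary predictions of $k$ linear classifiers, each of dynamic range at most $\Lambda_{P,\gamma}$. Then its accuracy is at most $(1+k\gamma)/2$.*

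*Proof.* The model can split a pair only if one of the $k$ classifiers does. ∎

Corollary 2 applies to weighted votes of $k$ such classifiers and to decision trees with $k$ such tests. It also applies to networks of any depth that read their input only through $k$ such threshold units.

The last corollary shows that setting aside the examples with the smallest margins cannot produce a useful discretization bound on these data.

**Corollary 3 (Margin Bound).** *For every real classifier $(w_0,w)$ with $w\ne0$, at most a fraction $(1+\gamma)/2$ of the examples satisfy*

$$
y_i(w_0+w^Tx_i)>P\|w\|_\infty/\Lambda_{P,\gamma}.
$$

*Proof.* Rescale so that $\|w\|_\infty=\lfloor\Lambda_{P,\gamma}\rfloor\ge\Lambda_{P,\gamma}/2$, and round $w$ to the nearest integer vector. Each score moves by at most $P/2$, so every example satisfying the inequality remains correctly classified. Now apply Theorem 1 and Remark 1. ∎

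## 4 Construction of the Dataset

We build the features together with an integer *reference vector* $\rho$, which will classify the data perfectly. For a vector $\lambda$, we write $\lambda(a)$ for the coefficient of feature $a$, and $\lambda(S)$ for the sum of the coefficients in a set $S$.

A *check* is a set $S$ of features with $\rho(S)=0$. Given a candidate $\lambda$ and a *tolerance* $\tau>0$, the check *fails* if $|\lambda(S)|\ge\tau$. The objects constructed below do not depend on $\lambda$ or $\tau$, and their guarantees hold for all $\lambda$ and $\tau$. We assume throughout that $P$ is sufficiently large.

Each negative example is a random union of disjoint checks. Its positive partner has one additional feature, the *signal*. The checks contribute nothing to the reference score. For a candidate, every failing check adds noise to the score, and many failing checks hide the signal. We must therefore arrange that any candidate of small dynamic range fails many checks within a single example.

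### 4.1 Testing Equations with Checks

An *equation* is an integer vector $v$ with $v^T\rho=0$. Its *residual* is $v^T\lambda$. A check is thus an equation with entries in $\{0,1\}$. Whenever we add features, we extend $\rho$ to them.

**Lemma 1 (Equations as Checks).** *Let $v$ be an equation with $\|v\|_\infty\le K$, where $K\ge2$. One can add $O(\log K)$ features and list $O(\log K)$ checks so that some listed check fails whenever $|v^T\lambda|\ge16K\tau$. The checks use only the new features and the support of $v$.*

**Lemma 2 (Detecting Sparse Residuals).** *Let $1\le n\le P$ and $s\ge1$ be integers. There is a list of $O(sL)$ sets $G\subseteq\{1,\ldots,n\}$ with the following property. If $\theta>0$ and $e\in\mathbb R^n$ has at most $s$ entries with $|e_i|\ge\theta$, then at least a quarter of the listed sets satisfy*

$$
|e(G)|\ge\tfrac12\|e\|_\infty-n\theta .
$$

If many checks in a system fail, sampling one of them detects this. If few fail, Lemma 2 applies. The next lemma combines the two cases.

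**Lemma 3 (Testing a System with One Check).** *Let $S_1,\ldots,S_n$ be checks, with $2\le n\le P$, and let $1\le s\le n$ be an integer. One can add $O(sL^2)$ features and define a random check that fails with probability $\Omega(\min\{s/n,1/L\})$ whenever $\max_i|\lambda(S_i)|\ge34n\tau$. It uses only the new features and those in $S_1,\ldots,S_n$.*

*Proofs.* See Appendix A.

### 4.2 Multipliers

Fix $P$ and $\gamma$ as in Theorem 1. Let $B+1$ be the largest power of two not exceeding $\gamma^8P/L^{10}$. The hypothesis on $\gamma$ gives $B\ge L^3/4$. Define

$$
q=\frac{B+1}4,\qquad Q=q^B,\qquad
\sigma=\left\lceil \frac{C_1L^3}{\gamma^2}\right\rceil,\qquad
T=\left\lceil \frac{C_1L}{\gamma^3}\right\rceil,\qquad
\delta=\frac{\gamma}{1000}. \tag{1}
$$

Here $C_1\ge1$ is an absolute constant chosen in the proof of Theorem 1. The constants in Lemmas 1–5 do not depend on it.

A *multiplier* tests that one coefficient is about $Q$ times another. It uses about $2B$ features, where Lemma 1 would use a number of order $B\log B$.

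**Lemma 4 (Multiplier).** *Let $b,b'$ be features with $\rho(b')=Q\rho(b)$. One can add $2B+O(B/L)$ features and define a random check that fails with probability $\Omega(1/L^3)$ whenever*

$$
|\lambda(b')-Q\lambda(b)|\ge P^3Q\tau. \tag{2}
$$

*The check uses only $b$, $b'$ and the new features.*

*Proof.* See Appendix A.

Let $R\in\{1,\ldots,P\}$, to be chosen later, and put $m=(R+1)T-1$. We create a chain of features $b_0,\ldots,b_m$ with

$$
\rho(b_\ell)=P^4Q^\ell .
$$

For $\ell=1,\ldots,m$, we attach a multiplier to $(b_{\ell-1},b_\ell)$, each with its own new features. We call this pair *link $\ell$*, and say that the link is *broken* if (2) holds for it.

### 4.3 Auditors

A candidate can avoid large coefficients by breaking a single link, and the multipliers will rarely notice. We therefore add $T$ *auditors*. Auditor $j$ reads only the features $b_\ell$ with $\ell\equiv j\pmod T$, so different auditors can contribute checks to the same example. Each auditor tests the growth of the entire chain. It needs few features because it only has to work when few links are broken.

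**Lemma 5 (Auditor).** *For each $j\in\{0,\ldots,T-1\}$, one can add $O(\sigma TBL^4)$ features, including a feature $u_j$ with $\rho(u_j)=Q^j$, and define a random check that fails with probability $\Omega(1/L)$ whenever all of the following hold:*

1. *at most $\sigma$ links are broken;*
2. $|\lambda(u_j)|\ge32\tau$;
3. $\|\lambda\|_\infty\le32\tau Q^{RT}$.

*The check uses only the new features and the $b_\ell$ with $\ell\equiv j\pmod T$.*

*Proof.* See Appendix A.

### 4.4 Drawing the Examples

**Algorithm 1: Drawing a matched pair**

1. Choose $J$ uniformly from $\{0,\ldots,T-1\}$. The signal is $u_J$.
2. Make each auditor $j\ne J$ *active* independently with probability $\delta$. Auditor $J$ is inactive. Call link $\ell$ *blocked* if $\ell-1$ or $\ell$ is congruent modulo $T$ to an active auditor.
3. Toss independent fair coins numbered $0,\ldots,m$. Make multiplier $\ell$ *active* if link $\ell$ is not blocked, coin $\ell$ is heads, and coin $\ell-1$ is tails.
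4. Draw one random check, independently, from each active auditor and each active multiplier.
5. Keep each drawn check independently with probability $1/2$.
6. Let $x^-$ be the indicator vector of the union of the kept checks. Let $x^+$ be $x^-$ with feature $u_J$ set to $1$.

No two active multipliers are adjacent, and no active multiplier shares a feature with an active auditor. The drawn checks are therefore pairwise disjoint. None of them contains $u_J$. Hence every outcome satisfies

$$
\rho^Tx^-=0,\qquad \rho^Tx^+=Q^J\ge1. \tag{3}
$$

The dataset in Theorem 1 is a list of $O(P/\gamma^2)$ outcomes of Algorithm 1.

## 5 Observations

#### On the Relation to Practice

Our bounds are worst-case and asymptotic. The hypothesis $\gamma^8P\ge L^{13}$ holds only for extremely large $P$, and we have not optimized its exponents. The results make no prediction about any particular clinical dataset. They show that separability, binary features, balanced classes and a tolerance for errors do not together justify small coefficients. A general guarantee has to use something more, such as a margin or an assumption on the distribution of the features.

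#### On the Second-Order Term

Theorem 1 shows that exceeding accuracy $(1+\gamma)/2$ can require

$$
\log_2\Lambda>\tfrac P2\left(\log_2P-8\log_2(1/\gamma)-13\log_2\log_2P\right),
$$

while $\log_2\Lambda=\tfrac P2\log_2P$ always suffices. We do not know whether the $\log\log P$ term can be removed, or what the optimal dependence on $\gamma$ is.

## 6 Conclusion

We determined, to first order in the exponent, the resolution that a scoring system needs in order to guarantee any fixed accuracy above $1/2$ on separable binary data. It is $P^{(1/2+o(1))P}$ for every such target. In the worst case, a classifier that is slightly better than chance needs as many digits, up to a factor $1+o(1)$, as one that is perfect.

## A Proofs of Theorems

We use three standard facts.

**Fact A** (Erdős, 1945). Let $a_1,\ldots,a_F$ be real numbers with $|a_i|\ge\tau$, and let $\xi_1,\ldots,\xi_F$ be independent and uniform on $\{0,1\}$. Then $\sum_i\xi_ia_i$ lies in any given half-open interval of length $\tau$ with probability at most $\binom F{\lfloor F/2\rfloor}2^{-F}\le(F+1)^{-1/2}$.

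**Fact B** (Vapnik and Chervonenkis, 1971; see Li et al., 2001, for this rate). Consider a family of events of VC dimension at most $d\ge1$ in a finite probability space, and let $\epsilon\in(0,1)$. There is a list of $O(d/\epsilon^2)$ outcomes, each of positive probability, in which the frequency of every event in the family is within $\epsilon$ of its probability.

**Fact C.** Suppose that $F$ is at least the number of successes in $r\ge0$ independent trials, each with success probability at least $p>0$. Then

$$
\mathbb E\,(F+1)^{-1/2}\le\big((r+1)p\big)^{-1/2}.
$$

This follows from Jensen's inequality and the identity $\mathbb E\,(X+1)^{-1}=\frac{1-(1-p)^{r+1}}{(r+1)p}$ for $X\sim\mathrm{Binomial}(r,p)$.

### Proof of Lemma 1 (Equations as Checks)

Let $k=\lceil\log_2K\rceil+2$, so that $4K\le2^k\le8K$. The sums $\sum_{t=0}^{k-1}d_t(-2)^t$ with $d_t\in\{0,1\}$ form an interval of $2^k$ consecutive integers. This interval contains every integer of magnitude at most $(2^k-2)/3$, and hence all of $[-K,K]\cap\mathbb Z$.

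Write each entry of $v$ in this form, and let $D_t$ be the set of features whose digit $d_t$ equals $1$. Then

$$
v^T\lambda=\sum_{t=0}^{k-1}(-2)^t\lambda(D_t).
$$

Define $r_k=0$ and $r_t=\rho(D_t)-2r_{t+1}$ for $t=k-1,\ldots,0$. Note that $r_0=v^T\rho=0$.

For $t=1,\ldots,k-1$, add features $f_t,g_t,g'_t$ with $\rho(f_t)=r_t$ and $\rho(g_t)=\rho(g'_t)=-r_t$. List the checks $\{f_t,g_t\}$ and $\{f_t,g'_t\}$. Also list the sets

$$
S_t=D_t\cup\{g_t,\,g_{t+1},\,g'_{t+1}\},\qquad t=0,\ldots,k-1,
$$

where features with index $0$ or $k$ are omitted. These are checks because $\rho(S_t)=\rho(D_t)-r_t-2r_{t+1}=0$.

Collecting terms gives

$$
v^T\lambda=\sum_{t=0}^{k-1}(-2)^t\lambda(S_t)-\sum_{t=1}^{k-1}(-2)^{t-1}\big(\lambda(g'_t)-\lambda(g_t)\big).
$$

If no listed check fails, then $|\lambda(S_t)|<\tau$ and $|\lambda(g'_t)-\lambda(g_t)|<2\tau$ for all $t$. It follows that $|v^T\lambda|<2^{k+1}\tau\le16K\tau$. ∎

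### Proof of Lemma 2 (Detecting Sparse Residuals)

We may assume that $s\le n$. For each $f\in\mathbb R^n$ with at most $s$ nonzero entries, consider the event

$$
\mathcal A_f=\{G:\ |f(G)|\ge\tfrac12\|f\|_\infty\},
$$

where $G$ is a uniformly random subset of $\{1,\ldots,n\}$. Toggling the index of a largest entry changes $f(G)$ by $\|f\|_\infty$ in magnitude. So $\mathcal A_f$ has probability at least $1/2$.

Once $s$ indices containing the support of $f$ are fixed, $\mathcal A_f$ is defined by a union of two halfspaces in $\mathbb R^s$. By Sauer's lemma, these events cut out at most $n^s(d+1)^{2(s+1)}$ subsets of any $d$ outcomes. Their VC dimension is therefore $O(sL)$. Fact B, with $\epsilon=1/4$, gives a list of $O(sL)$ sets in which every $\mathcal A_f$ has frequency at least $1/4$.

Given $e$, let $f$ retain its $s$ entries of largest magnitude and be zero elsewhere. Then $\|f\|_\infty=\|e\|_\infty$, and $|e(G)-f(G)|\le n\theta$ for every $G$. Every $G\in\mathcal A_f$ thus satisfies the required inequality. ∎

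### Proof of Lemma 3 (Testing a System with One Check)

Take the list from Lemma 2 with parameters $n$ and $s$. For each listed $G$, let $v_G$ be the sum of the indicator vectors of the checks $S_i$ with $i\in G$. This is an equation with entries at most $n$. Apply Lemma 1 to each $v_G$ with $K=n$. In total, this adds $O(sL^2)$ features.

With probability $1/2$, the random check is uniform on $S_1,\ldots,S_n$. Otherwise, we choose a listed $G$ uniformly, and then choose uniformly among the $O(L)$ checks for $v_G$.

Put $e_i=\lambda(S_i)$, and suppose that $\|e\|_\infty\ge34n\tau$. If more than $s$ of the $S_i$ fail, then the random check fails with probability at least $s/(2n)$.

Otherwise, Lemma 2 applies with $\theta=\tau$. At least a quarter of the listed sets satisfy

$$
|v_G^T\lambda|=|e(G)|\ge17n\tau-n\tau=16n\tau .
$$

By Lemma 1, each such $G$ has a failing check. So the random check fails with probability $\Omega(1/L)$. ∎

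### Proof of Lemma 4 (Multiplier)

Write $B+1=2^k$, and identify $\{1,\ldots,B\}$ with the nonzero vectors of $\mathbb F_2^k$. Let $H_{ij}\in\{0,1\}$ be the inner product of $i$ and $j$ modulo $2$. The matrix $H$ is symmetric. Each row has $2q$ ones, and any two distinct rows have $q$ ones in common. Hence, over the reals,

$$
H\mathbf 1=2q\mathbf 1,\qquad H^2=q\,(I+\mathbf 1\mathbf 1^T). \tag{4}
$$

Set $a_1=b$ and $a_{B+1}=b'$. Add the $2B+2$ features $a_2,\ldots,a_B$, $h_1,\ldots,h_B$, $z$, $z'$, $z''$. Their reference coefficients are

$$
\rho(a_i)=q^{i-1}\rho(b),\qquad
\rho(h_j)=-\sum_{i=1}^BH_{ij}\,\rho(a_i),\qquad
\rho(z)=\rho(z')=-\rho(z'')=q\sum_{i=1}^B\rho(a_i).
$$

The first formula also holds for $i=B+1$, because $\rho(b')=Q\rho(b)$. Consider the following $2B+3$ sets, where $i$ and $j$ range over $1,\ldots,B$:

$$
\begin{aligned}
U_j&=\{h_j\}\cup\{a_i:H_{ij}=1\},\\
V_i&=\{a_{i+1},z\}\cup\{h_j:H_{ij}=1\},\\
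W_1&=\{z,z',h_1,\ldots,h_B\},\qquad W_2=\{z,z''\},\qquad W_3=\{z',z''\}.
\end{aligned}
$$

By (4), we have $\sum_jH_{ij}\rho(h_j)=-q\rho(a_i)-\rho(z)$ and $\sum_j\rho(h_j)=-2\rho(z)$. So all of these sets are checks.

Apply Lemma 3 to them with $n=2B+3\le3B$ and $s=\lceil B/L^3\rceil$. Since $B\ge L^3/4$, this adds $O(B/L)$ features. The resulting random check fails with probability $\Omega(1/L^3)$ whenever one of the $2B+3$ sets $S$ has $|\lambda(S)|\ge102B\tau$.

It remains to show that (2) is false if all these sets have $|\lambda(S)|<102B\tau$. By (4),

$$
\sum_j\left(\tfrac12-H_{ij}\right)\lambda(U_j)=\tfrac12\sum_j\lambda(h_j)-\sum_jH_{ij}\lambda(h_j)-q\lambda(a_i).
$$

Also, $\lambda(W_1)+\lambda(W_2)-\lambda(W_3)=2\lambda(z)+\sum_j\lambda(h_j)$. Therefore

$$
\lambda(a_{i+1})-q\lambda(a_i)=\lambda(V_i)+\sum_j\left(\tfrac12-H_{ij}\right)\lambda(U_j)-\tfrac12\big(\lambda(W_1)+\lambda(W_2)-\lambda(W_3)\big).
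$$

The magnitudes of the weights on the right sum to $(B+5)/2\le B$. So $|\lambda(a_{i+1})-q\lambda(a_i)|<102B^2\tau$ for every $i$. Summing these errors with weights $q^{B-i}$, and using $q\ge2$, gives

$$
|\lambda(b')-Q\lambda(b)|<102B^2Q\tau\le P^3Q\tau .\qquad∎
$$

### Proof of Lemma 5 (Auditor)

*Construction.* The auditor has two parts.

For the first part, add $u_j$ with $\rho(u_j)=Q^j$. Apply Lemma 1, with $K=P^4$, to the equation whose residual is $\lambda(b_j)-P^4\lambda(u_j)$. Let $S'$ be uniform on the resulting $O(L)$ checks.

For the second part, write $\beta_i=\lambda(b_{j+iT})$ for $i=0,\ldots,R$. Consider the $R$ equations whose residuals are

$$
e_i=\beta_i-Q^T\beta_{i-1},\qquad i=1,\ldots,R.
$$

Take the list from Lemma 2 with $n=R$ and $s=\sigma$. For each listed $G$, the sum of the equations indexed by $G$ has entries in $\{0,\,1,\,-Q^T,\,1-Q^T\}$. Apply Lemma 1 to each of these sums with $K=Q^T$.

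Since $\log_2Q^T\le TBL$, this produces $n'=O(\sigma TBL^2)$ checks and $O(\sigma TBL^2)$ features. By (1), $n'=O(P/L^4)$, so $n'\le P$. Apply Lemma 3 to these checks with $n=s=n'$. This adds $O(\sigma TBL^4)$ features and yields a random check $S''$.

The auditor outputs $S'$ or $S''$ with equal probability.

*Analysis.* Assume conditions 1–3. If $|\beta_0-P^4\lambda(u_j)|\ge16P^4\tau$, then $S'$ fails with probability $\Omega(1/L)$ by Lemma 1, and we are done.

Otherwise, condition 2 gives $|\beta_0|>16P^4\tau$. By telescoping,

$$
\beta_0=Q^{-RT}\beta_R-\sum_{i=1}^RQ^{-iT}e_i .
$$

Condition 3 then gives $16P^4\tau<32\tau+2Q^{-T}\|e\|_\infty$, and so

$$
\|e\|_\infty\ge6P^4Q^T\tau. \tag{5}
$$

Next, with $\ell=j+iT$, we have

$$
e_i=\sum_{t=0}^{T-1}Q^t\big(\lambda(b_{\ell-t})-Q\lambda(b_{\ell-t-1})\big).
$$

If none of the $T$ links in this sum is broken, then $|e_i|<\theta$, where $\theta=2P^3Q^T\tau$. Different values of $i$ involve disjoint sets of links. By condition 1, at most $\sigma$ entries of $e$ have magnitude $\theta$ or more.

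Lemma 2, together with (5) and $R\le P$, now provides a listed $G$ with

$$
|e(G)|\ge3P^4Q^T\tau-2P^4Q^T\tau=P^4Q^T\tau .
$$

Apply the guarantee of Lemma 1 to this sum, at tolerance $P^4\tau/16$. It shows that one of the $n'$ checks $S$ has $|\lambda(S)|\ge P^4\tau/16\ge34n'\tau$. By Lemma 3, the check $S''$ fails at tolerance $\tau$ with probability $\Omega(1/L)$. ∎

### Proof of Theorem 1 (Weak Approximation Resolution Bound)

*Step 1: Counting features.* By Lemma 5 and (1), the number of features added by all the auditors is

$$
O(\sigma T^2BL^4)=O(\gamma^{-8}L^9B)=O(P/L),
$$

whatever the value of $R$. By Lemma 4, the chain and its multipliers use at most $2(R+1)TB\,(1+O(1/L))$ features.

Choose the largest $R$ for which these two bounds sum to at most $P$. Since $TB=O(P/L^9)$, we have $1\le R\le P$ and

$$
RTB\ge\frac P2\left(1-\frac{C_2}L\right)
$$

for an absolute constant $C_2$. Add features that are always zero, so that there are exactly $P$ in total.

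We have $\gamma^8P/(8L^{10})\le q\le2^L$. For sufficiently large $P$, it follows that

$$
Q^{RT}=q^{RTB}\ge\left(2^{-C_2}q\right)^{P/2}\ge\Lambda_{P,\gamma}. \tag{6}
$$

*Step 2: Failing checks hide the signal.* Fix a classifier $(\lambda_0,\lambda)$ of dynamic range at most $\Lambda_{P,\gamma}$. We will show that it splits the pair from Algorithm 1 with probability at most $\gamma/2$.

Rank the auditors from $1$ to $T$ so that $|\lambda(u_j)|$ is nonincreasing in the rank. Condition on $J$, and let $i$ be its rank. If $\lambda(u_J)=0$, the pair is not split. Otherwise, set

$$
\tau=|\lambda(u_J)|/32,
$$

and let $F$ be the number of drawn checks that fail at this tolerance.

The pair is split only if $\lambda^Tx^-$ lies in a fixed half-open interval of length $32\tau$. Since the drawn checks are disjoint, $\lambda^Tx^-$ is the sum of $\lambda(S)$ over the kept checks. Condition further on the drawn checks, and on which of the non-failing checks are kept. Apply Fact A to $32$ intervals of length $\tau$, and then average. This gives

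$$
\Pr(\text{split}\mid J)\le32\;\mathbb E\big[(F+1)^{-1/2}\,\big|\,J\big]. \tag{7}
$$

Given $J$, the set of broken links is fixed. We consider two cases according to its size.

*Step 3: More than $\sigma$ links are broken.* Each link is blocked with probability at most $2\delta$. By Markov's inequality, more than half of the broken links are blocked with probability at most $4\delta$.

Condition on a set of active auditors for which this does not happen. Then there are at least $\sigma/4$ unblocked broken links whose indices have the same parity. These links depend on disjoint pairs of coins. By Lemma 4, each of their multipliers is active and draws a failing check with probability $\Omega(1/L^3)$, independently of the others. Fact C gives

$$
\mathbb E\big[(F+1)^{-1/2}\,\big|\,J\big]\le4\delta+O\!\left(\sqrt{L^3/\sigma}\right). \tag{8}
$$

*Step 4: At most $\sigma$ links are broken.* The bound on the dynamic range, together with (6), gives

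$$
\|\lambda\|_\infty\le\Lambda_{P,\gamma}\,|\lambda(u_J)|\le32\tau Q^{RT}.
$$

Each of the $i-1$ auditors $j$ ranked before $J$ has $|\lambda(u_j)|\ge32\tau$, so Lemma 5 applies to all of them. Each is active and draws a failing check with probability $\Omega(\delta/L)$, independently of the others. Fact C gives

$$
\mathbb E\big[(F+1)^{-1/2}\,\big|\,J\big]\le O\!\left(\sqrt{L/(\delta i)}\right). \tag{9}
$$

*Step 5: Averaging over the signal.* The rank $i$ is uniform on $\{1,\ldots,T\}$, and $\frac1T\sum_{i=1}^Ti^{-1/2}\le2/\sqrt T$. Combining (7), (8) and (9),

$$
\Pr(\text{split})\le128\,\delta+O\!\left(\sqrt{\frac{L^3}{\sigma}}+\sqrt{\frac L{\delta T}}\right)
\le\left(0.128+O\big(C_1^{-1/2}\big)\right)\gamma .
$$

The implied constant does not depend on $C_1$. We fix $C_1$ large enough that the right side is at most $\gamma/2$. We then fix $P_0$ so that all the earlier estimates for large $P$ hold. Neither choice depends on $\gamma$.

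*Step 6: Passing to a finite dataset.* Linear classifiers on $\mathbb R^P$ have VC dimension $P+1$. By Sauer's lemma, they label the members of any $d\ge P+1$ pairs in at most $(2\mathrm e d/(P+1))^{P+1}$ ways. So the events "the pair is split by $(\lambda_0,\lambda)$" form a family of VC dimension $O(P)$.

Fact B, with $\epsilon=\gamma/2$, gives a list of $O(P/\gamma^2)$ outcomes of Algorithm 1 in which every classifier of dynamic range at most $\Lambda_{P,\gamma}$ splits at most a fraction $\gamma$ of the pairs. Label each $x^-$ with $-1$ and each $x^+$ with $+1$. The dataset is matched. By (3), it is separated by $\rho$ with intercept $-1/2$. The accuracy bound follows from Remark 1. ∎

### Proof of Theorem 2 (All-or-Nothing Threshold)

For part 1, take $\gamma=P^{-\eta/5}$. For sufficiently large $P$,

$$
\frac{\gamma^8P}{L^{13}}=\frac{P^{1-8\eta/5}}{L^{13}}\ge P^{1-2\eta}\ge1 .
$$

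So Theorem 1 applies, and $\Lambda_{P,\gamma}\ge P^{(1/2-\eta)P}$.

For part 2, the bound of Muroga et al. (1961), quoted in Section 1.1, reproduces any separating classifier with integer coefficients of magnitude at most $2^{-P}(P+1)^{(P+1)/2}$. Even after the doubling in Remark 2, this is at most $P^{P/2}$ for $P\ge3$.

For part 3, we use the theorem of Goldmann et al. (1992) that every linear classifier on $\{0,1\}^P$ equals a strict majority vote of $k\le P^{O(1)}$ scoring systems of resolution $P^{O(1)}$. Apply it to a classifier that separates the dataset. Every example is classified correctly by at least $(k+1)/2$ of the voters. Hence some voter has accuracy at least $\frac12+\frac1{2k}$. ∎
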